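# A Semiparametric Gaussian Mixture Model with a Diverging Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intensities in a computed tomography (CT) scan can be described by a Gaussian mixture whose parameters change smoothly with the voxel position. For a fixed number $M$ of components, Zeng et al. (2024) proved that the kernel likelihood of this model has an asymptotically normal local maximizer. They left the case of a diverging $M$ open. We settle it when the weights are of order $1/M$ and any two components differ in mean or standard deviation by a fixed amount, however small. From $N$ voxels we construct a local maximizer that estimates all $3M$ parameters at the rate $(M\ln M/N)^{2/7}$. Each of its coordinates is asymptotically normal whenever $M\ln M=o(N)$. The rate is minimax optimal, and without this growth condition no estimator is uniformly consistent. All $3M$ coordinates are jointly asymptotically normal when $M=o(N/\ln^{14}N)$. The main tool is an inverse inequality for Gaussian mixtures with unequal variances whose constant does not depend on $M$.

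**Keywords:** Asymptotic Normality; Diverging Dimension; Fisher Information; Gaussian Mixture Model; Kernel Smoothing; Minimax Rate.

## 1. Introduction

A CT scan records one intensity for each voxel of a three-dimensional region. Different tissues produce different intensities, and the intensity of a given tissue drifts with its position. To reconstruct blood vessels from such data, Zeng et al. (2024) used a Gaussian mixture model (GMM) in which the weights, means and variances are smooth functions of position. Their main theorem concerns the kernel maximum likelihood estimator (KMLE). It states that some local maximizer of the kernel likelihood converges at the rate $N^{-2/7}$ and is asymptotically normal. Huang et al. (2013) obtained results of this kind for a scalar covariate, and Butucea et al. (2017) studied minimax rates in a related two-component model.

These results treat the number $M$ of components as fixed. Since the body contains many tissues, Zeng et al. (2024) proposed a diverging $M$ as a problem for future work. Their theorem also does not say which local maximizer is the good one. General likelihood theory in growing dimension (Fan and Peng, 2004) does not solve the problem. It requires a high power of the dimension to be small relative to the sample size. It also assumes that the Fisher information is well conditioned, and for overlapping components this is the main thing to prove.

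Earlier work on mixtures with many components has no covariate. Moitra (2015), Qiao et al. (2022) and Ohn and Lin (2023) give results for location mixtures, where the components share one variance. Qiao et al. (2022) name general Gaussians, even on the line, as an open direction. Regev and Vijayaraghavan (2017) allow unequal variances, but their diagonal dominance argument needs the means to be separated by a large multiple of the standard deviations. Nguyen et al. (2026) obtain sharp inverse inequalities for unequal variances at small separation, with the number of components fixed.

We construct one Fourier multiplier that sharpens Gaussians of all variances at once. It turns an arbitrarily overlapping mixture into a nearly orthogonal family. This gives a lower bound on the Fisher information that is free of $M$, and it shows that the inverse information decays exponentially away from the diagonal. The likelihood equations can then be analyzed one neighborhood of components at a time.

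The paper makes two contributions. First, it extends the theorem of Zeng et al. (2024) to a diverging $M$, for a local maximizer that is selected from the data. Second, it proves that the resulting rates and the growth condition $M\ln M=o(N)$ cannot be improved. Section 2 presents the estimator and the theory, and Section 3 discusses the limitations. All proofs are in Appendices A–D.

## 2. METHODOLOGY

### 2.1 Model and Notations

Let $(X_i,Y_i,Z_i)$, $1\le i\le N$, be independent and identically distributed. The position $X_i$ is uniform on $\mathbb D=[0,1]^d$, with $d=3$ for CT data. The label $Z_i\in\{1,\dots,M\}$ is not observed, and $P(Z_i=m\mid X_i=u)=\pi_m(u)$. Given $Z_i=m$ and $X_i=u$, the response $Y_i$ is normal with mean $\mu_m(u)$ and variance $\sigma_m^2(u)$. The number $M$ and all these functions may depend on $N$.

We put the weights on the unit scale by writing $w_m=M\pi_m$. Let $\theta(u)\in\mathbb R^{3M}$ have the blocks $\theta_m(u)=\{w_m(u),\mu_m(u),\sigma_m(u)\}^\top$. Fix an interior point $x$ and write $\theta=\theta(x)$. Let $\phi_{(\mu,\sigma)}$ be the $\mathcal N(\mu,\sigma^2)$ density, and let $\phi=\phi_{(0,1)}$. For a working parameter $\vartheta$ with blocks $(w_m',\mu_m',\sigma_m')$, define
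$$F(y;\vartheta)=\sum_{m} w_m'\,\phi_{(\mu_m',\sigma_m')}(y).$$
The conditional density of $Y_i$ is thus $F\{y;\theta(X_i)\}/M$. Let $\mathbf e$ have all blocks equal to $(1,0,0)^\top$, so that $\mathbf e^\top\vartheta=\sum_m w_m'$.

Let $K(v)=\prod_{j=1}^d\mathcal K(v_j)$ be a product kernel, let $h>0$ be a bandwidth, and put $K_i=K\{(X_i-x)/h\}$. The kernel log-likelihood is
$$\mathcal L_x(\vartheta)=\sum_{i=1}^N K_i\ln\{F(Y_i;\vartheta)/M\},\qquad \mathbf e^\top\vartheta=M .$$
The local sample size per component is $n=Nh^d/M$. The Euclidean norm is denoted by $\|\cdot\|$. For points $a=(\mu_a,\sigma_a)$ and $b=(\mu_b,\sigma_b)$, put $|a-b|=|\mu_a-\mu_b|+|\sigma_a-\sigma_b|$. A set is $\Delta$-separated if its distinct points satisfy $|a-b|\ge\Delta$.

### 2.2 The Two-Step KMLE

The function $\mathcal L_x$ is unbounded when $M\ge2$, so a local maximizer has to be selected. As in Regev and Vijayaraghavan (2017), we first find a coarse estimate and then refine it. The constants $\kappa$ and $\Delta$ below are those of Conditions (C2) and (C3).

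**Pilot step.** Define $\hat q(y)=(Nh^d)^{-1}\sum_iK_i\phi(y-Y_i)$. Consider all Gaussian mixture densities $f'$, with any number $M'$ of components, such that $M'\pi_m'$ and $\sigma_m'$ lie in $[1/\kappa,\kappa]$ and the points $(\mu_m',\sigma_m')$ are $\Delta$-separated. Let $\tilde f$ minimize $\|\hat q-f'*\phi\|_\infty$ over this class, up to an error $N^{-2}$. Let $\hat M$ be its number of components, and let $\tilde\theta$ have the blocks $(\hat M\tilde\pi_m,\tilde\mu_m,\tilde\sigma_m)^\top$.

**Likelihood step.** For a small constant $\delta>0$, let $\hat\theta$ be any maximizer of
$$\ell(\vartheta)=\sum_{i=1}^NK_i\big\{\ln F(Y_i;\vartheta)-\mathbf e^\top\vartheta/\hat M\big\}\quad\text{over the cube }\ \|\vartheta-\tilde\theta\|_\infty\le\delta .$$

The linear term is the multinomial–Poisson transformation (Baker, 1994). It replaces the constraint on the weights, which an interior maximizer satisfies automatically. We fix measurable versions of both steps. When $\hat M=M$, the estimated components are relabeled to match the true ones.

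### 2.3 Asymptotic Properties

Let $s(y;\vartheta)=\partial\ln F(y;\vartheta)/\partial\vartheta$, and let $\mathbf w$ have the blocks $\{w_m(x),0,0\}^\top$. Define
$$J=\int s(y;\theta)s(y;\theta)^\top F(y;\theta)\,dy,\qquad \Sigma=J^{-1}-\mathbf w\mathbf w^\top/M,$$
$$g=\int s(y;\theta)\,\mathrm{tr}\big[\partial^2F\{y;\theta(u)\}/\partial u\partial u^\top\big]_{u=x}\,dy .$$
Lemma 2 shows that $J$ is invertible. Put $\nu_0=\int K^2(v)\,dv$ and $\nu_2=\int v^2\mathcal K(v)\,dv$. We use the following conditions, in which $\kappa\ge2$ and $\Delta>0$ are arbitrary constants.

- **(C1)** (*Kernel*) $\mathcal K$ is a bounded symmetric probability density with $\nu_2<\infty$.
- **(C2)** (*Smoothness*) The functions $w_m$ and $\sigma_m$ take values in $[1/\kappa,\kappa]$. The functions $w_m,\mu_m,\sigma_m$ are twice continuously differentiable on $\mathbb D$, with first and second partial derivatives bounded by $\kappa$.
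- **(C3)** (*Distinct Components*) $|\mu_m(x)-\mu_l(x)|+|\sigma_m(x)-\sigma_l(x)|\ge\Delta$ for all $m\ne l$.
- **(C4)** (*Bias Expansion*) The second derivatives in (C2) are continuous at $x$, uniformly in $m$ and $N$.

Condition (C3) is needed only at the point $x$. It allows heavy overlap, and it allows two components to have the same mean. The means are otherwise unrestricted. Condition (C4) is used only to obtain the leading term of the bias. For a fixed model with smooth parameter functions, positive weights and variances, and a nonsingular Fisher information, (C2)–(C4) hold for some $\kappa$ and $\Delta$.

**Theorem 1.** *Assume (C1)–(C3), and put $\epsilon_t=h^2+\{(t+\ln M)/n\}^{1/2}$. There are constants $c,C>0$, depending only on $d,\mathcal K,\kappa,\Delta$ and the distance from $x$ to the boundary of $\mathbb D$, such that the following holds for every fixed $\delta\in(0,c]$.*

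*(i) Let $t\ge1$ and $\epsilon_t\le c\delta$. On an event $\mathcal E$ of probability at least $1-e^{-t}$, we have $\hat M=M$, the estimator $\hat\theta$ is a local maximizer of $\mathcal L_x$, and $\|\hat\theta-\theta\|_\infty\le C\epsilon_t$. Moreover, $E(\|\hat\theta_m-\theta_m\|^21_{\mathcal E})\le C(h^4+1/n)$ for every $m$.*

*(ii) Let $\epsilon_1\to0$. There is a nonrandom $\theta_h$ with $\|\theta_h-\theta\|_\infty\le Ch^2$ such that*
$$\frac{\sqrt n\;a^\top(\hat\theta-\theta_h)}{(\nu_0\,a^\top\Sigma a)^{1/2}}\xrightarrow{d}\mathcal N(0,1)$$
*for every sequence of unit vectors $a$ with $\liminf a^\top\Sigma a>0$ and $\epsilon_1\|a\|_1\to0$. Under (C4), $\|\theta_h-\theta-\nu_2h^2J^{-1}g/2\|_\infty=o(h^2)$.*

*(iii) Let $M\ge2$ and $(h^2+n^{-1/2})\ln^4N\to0$. Then, with the supremum taken over all rectangles $\mathcal R\subset\mathbb R^{3M}$,*
$$\sup_{\mathcal R}\Big|P\{\sqrt n(\hat\theta-\theta_h)\in\mathcal R\}-P\{\mathcal N(0,\nu_0\Sigma)\in\mathcal R\}\Big|\to0 .$$

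The condition on $a^\top\Sigma a$ only excludes the known quantity $\mathbf e^\top\theta=M$. Indeed, $\mathbf w^\top s(y;\theta)=1$ and $\int s(y;\theta)F(y;\theta)dy=\mathbf e$, so $J\mathbf w=\mathbf e$. Together with Lemma 2, this gives
$$a^\top\Sigma a=\min_\lambda\,(a-\lambda\mathbf e)^\top J^{-1}(a-\lambda\mathbf e)\ge c\min_\lambda\|a-\lambda\mathbf e\|^2. \tag{1}$$
In particular, part (ii) applies to every coordinate when $M\ge2$.

For bounded kernels, Theorem 1 contains the theorem of Zeng et al. (2024). To see this, fix $M$ and take $d=3$ and $h=C_hN^{-1/7}$. Let $\mathbf T$ be the Jacobian of $\theta$ with respect to their $3M-1$ free parameters. Its columns span the orthogonal complement of $\mathbf e$. Their information matrix is $I_0=\mathbf T^\top J\mathbf T/M$, and their bias vector is $g_0=\mathbf T^\top g/M$. We have $\mathbf TI_0^{-1}\mathbf T^\top=M\Sigma$. Since $\mathbf w^\top g=0$, we also have $\mathbf TI_0^{-1}g_0=J^{-1}g$. Hence parts (i) and (ii) give their rate, bias and covariance.

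Theorem 1 rests on the following deterministic inequality.

**Theorem 2.** *Let $\mathcal A$ and $\mathcal A'$ be finite $\Delta$-separated subsets of $\mathbb R\times[1/\kappa,\kappa]$. Their disjoint union can be partitioned into blocks $B$, each either a single point or a pair with one point from each set, so that the following holds. For any real coefficients $c_a$, let $f=\sum_{a\in\mathcal A\sqcup\mathcal A'}c_a\phi_a$, and put*
$$D_{\{a\}}=|c_a|,\qquad D_{\{a,b\}}=|c_a+c_b|+(|c_a|+|c_b|)\,|a-b| .$$
*Then*
$$\sum_BD_B^2\le C\|f\|_{L^2}^2,\qquad \max_BD_B\le C\|f\|_\infty . \tag{2}$$
*Points $a\in\mathcal A$ and $b\in\mathcal A'$ with $|a-b|\le1/C$ are always paired. The constant $C$ depends only on $\kappa$ and $\Delta$.*

For equal variances, the first bound is an inequality of the type of Ingham (1936). The grouping of close points into pairs follows Baiocchi et al. (1999). Their results concern pure exponentials and do not cover unequal variances. We handle these with a convexified weight, in the manner of Carleman estimates for the heat equation.

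### 2.4 Bandwidth Selection and Optimality

The next theorem shows how much any estimator can achieve.

**Theorem 3.** *Let $M\ge2$, and let $\mathcal P$ be the class of $M$-component models that satisfy (C2) and (C3). There is a constant $c>0$, free of $M$ and $N$, such that every estimator $\check\theta$ satisfies*
$$\sup_{\mathcal P}P\Big[\|\check\theta-\theta\|_\infty\ge c\min\{1,(M\ln M/N)^{2/(d+4)}\}\Big]\ge\tfrac12,$$
$$\sup_{\mathcal P}P\Big[|\check\mu_m-\mu_m(x)|\ge c\min\{1,(M/N)^{2/(d+4)}\}\Big]\ge\tfrac14\quad\text{for each }m .$$
*The first loss may be minimized over relabelings. Both bounds hold even if $M$ is known and the labels $Z_i$ are observed.*

Substituting two bandwidths into Theorem 1 gives matching upper bounds.

**Corollary 1.** *Assume (C1)–(C3) and $M\ge2$, and let $C_h>0$ be a constant.*

*(a) Suppose that $M\ln M=o(N)$ and $h=C_h(M\ln M/N)^{1/(d+4)}$. Then $\|\hat\theta-\theta\|_\infty=O_p\{(M\ln M/N)^{2/(d+4)}\}$, which is the minimax rate. Every coordinate of $\hat\theta$ is asymptotically normal about that of $\theta_h$. If $M\ln M/N$ does not tend to zero, no estimator is uniformly consistent in this norm.*

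*(b) Suppose that $M(\ln M)^{(d+4)/4}=o(N)$ and $h=C_h(M/N)^{1/(d+4)}$. Then each component is estimated at the minimax rate $(M/N)^{2/(d+4)}$. Under (C4), and for bounded $\|a\|_1$, Theorem 1(ii) holds with the center $\theta+\nu_2h^2J^{-1}g/2$. Theorem 1(iii) applies if $M(\ln N)^{2d+8}=o(N)$.*

Thus the absence of the labels costs only a constant factor, however many components there are.

## 3. CONCLUDING REMARKS

We have shown that the KMLE remains rate optimal and asymptotically normal up to the largest number of components for which consistent estimation is possible. Three limitations remain.

First, the weights must be of comparable size and $\Delta$ must be fixed. The means therefore spread over a range of at least order $M$ standard deviations. Some separation is unavoidable. Even for equal variances, a separation of $o\{(\ln M)^{-1/2}\}$ requires a sample size that is superpolynomial in $M$ (Qiao et al., 2022).

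Second, our constants are doubly exponential in $\Delta^{-2}$, and we do not claim that this dependence is optimal.

Third, the results are statistical. They concern a maximizer of $\mathcal L_x$, and they do not address the cost of the pilot step or the convergence of EM iterations. No numerical study is reported.

## Appendix A. Proof of Theorem 2

Put $\tau_a=\sigma_a^2/2$. The Fourier transform of $\phi_a$ is $\hat\phi_a(\omega)=\exp(-i\mu_a\omega-\tau_a\omega^2)$. Let $L$ be a large absolute constant, to be fixed in Step 4. We dilate the $y$-axis by a factor that depends only on $\kappa$, $\Delta$ and $L$. This changes both sides of (2) by constant factors. After the dilation, we may assume that distinct points of the same set satisfy $\max(|\mu_a-\mu_b|,|\tau_a-\tau_b|)\ge L$, and that all $\tau_a$ are at most a constant $\bar\tau$. Define
$$k_a=3e^{\bar\tau-\tau_a}\ge3,\qquad \mathrm{dist}(a,b)=\max(|\mu_a-\mu_b|,|k_a-k_b|).$$
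Since $|k_a-k_b|\ge3|\tau_a-\tau_b|$, each of the two sets is $L$-separated in this distance. In Steps 1–3, the notation $\lesssim$ hides only absolute constants, which do not depend on $L$ or $\bar\tau$.

**Step 1: a common multiplier.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. With $R=3e^{\bar\tau}$, define
$$W(\omega)=\chi(\omega)\exp\big[-\omega^2\{\ln(\omega/R)-1/2\}\big].$$
Then $0\le W\le e^{R^2/2}$. Write $k=k_a$ and $\omega=k+t$. Because $\ln(\omega/R)+\tau_a=\ln(\omega/k)$, we have
$$W(\omega)e^{-\tau_a\omega^2}=e^{k^2/2}\beta_k(t),\qquad \beta_k(t)=\chi(k+t)e^{-\Phi(t)},\qquad \Phi(t)=\int_0^t2(k+v)\ln(1+v/k)\,dv .$$

The derivative $\Phi'(t)$ has the sign of $t$, and $|\Phi'(t)|\ge|t|$ for $t\ge-k/2$. Hence $\Phi(t)\ge t^2/8$ for all $t>-k$. For $k+t\ge1$, we also have $|\Phi'(t)|\le2|t|(1+|t|)$ and $|\Phi''(t)|\le2+2|t|$. Therefore, uniformly in $k\ge3$,
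$$|\beta_k^{(j)}(t)|\lesssim e^{-t^2/9}\quad(j=0,1,2),\qquad \beta_k(t)\ge e^{-2}\quad(|t|\le1). \tag{3}$$
Thus $W$ turns every Gaussian into a bump of unit width. The variance determines the position of the bump.

**Step 2: packets.** Call $u$ an *$A$-packet at $a$* if $u(\omega)=e^{-i\mu_a\omega}\beta(\omega-k_a)$, where
$$|\beta^{(j)}(t)|\le A\|u\|_{L^2}\,e^{-t^2/10}\qquad(j=0,1,2).$$
By (3), every multiple of $W\hat\phi_a$ is an $A_0$-packet at $a$, for an absolute constant $A_0$.

Let $u$ be an $A$-packet at $a$, and let $u'$ be an $A'$-packet at $b$. We bound their inner product both directly and after two integrations by parts. This gives, for an absolute constant $C_0$,
$$|\langle u,u'\rangle|\le C_0AA'\,\Omega(a,b)\|u\|_{L^2}\|u'\|_{L^2},\qquad \Omega(a,b)=(1+|\mu_a-\mu_b|)^{-2}(1+|k_a-k_b|)^{-2}. \tag{4}$$

Choose an absolute constant $L_0$ with $C_0A_0^2(1+L_0)^{-2}\le1/4$, and require $L\ge\max(8,4L_0)$. Pair $a\in\mathcal A$ with $b\in\mathcal A'$ whenever $\mathrm{dist}(a,b)\le L_0$. Each point has at most one partner, and the unpaired points form the single blocks. Since $\mathrm{dist}(a,b)\le C|a-b|$, sufficiently close points are paired. For each block, put $f_B=\sum_{a\in B}c_a\phi_a$ and $u_B=W\hat f_B$. The *center* of $B$ is a member with the smallest $\tau$, and $\mu_B$ is the mean of the center.

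**Step 3: a pair is also a packet.** Let $B=\{a,b\}$ have center $a$. If the two points coincide, Step 2 applies directly. Otherwise, put
$$k=k_a,\quad \eta=\tau_b-\tau_a\ge0,\quad Q(\omega)=i(\mu_b-\mu_a)\omega+\eta\omega^2,\quad z=Q'(k)\ne0 .$$
We have $\eta\le L_0/3$ and $\eta k\le e^\eta(k_a-k_b)\lesssim1$. Hence $|z|\lesssim1$, and also $\eta\le|z|/6$. Since $Q(k+t)=Q(k)+zt+\eta t^2$,
$$u_B(\omega)=e^{-i\mu_a\omega}e^{k^2/2}\beta_k(t)\{p_0+p_1\Psi(t)\},\qquad \Psi(t)=(e^{-zt-\eta t^2}-1)/z,$$
where $p_0=c_a+c_be^{-Q(k)}$ and $p_1=c_bze^{-Q(k)}$.

Here $\Psi(0)=0$ and $\Psi'(t)=-(1+2\eta t/z)e^{-zt-\eta t^2}$. Thus $|\Psi^{(j)}(t)|\lesssim e^{C_1|t|}$ for $j\le2$, with an absolute constant $C_1$. Also $|\Psi(t)+t|\lesssim t^2$ on $[-1,1]$. Restrict $u_B$ to $|t|\le t_0$, where $t_0$ is a small absolute constant, and use the lower bound in (3). This yields
$$e^{k^2/2}(|p_0|+|p_1|)\lesssim\|u_B\|_{L^2}. \tag{5}$$
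By (3) and (5), $u_B$ is an $A_1$-packet at $a$, for an absolute constant $A_1\ge A_0$.

**Step 4: near orthogonality.** Suppose that two distinct blocks have centers at distance less than $L/4$. Neither block can be a pair, because all points outside a pair are at distance at least $L-L_0$ from its center. So the two blocks are unpaired points from different sets, and their distance exceeds $L_0$. Each block has at most one such neighbor. By (4), the normalized inner product with this neighbor is at most $1/4$.

For the remaining blocks, compare $\Omega$ with its integral over the unit squares around the points $(\mu_b,k_b)$. These squares are disjoint within each set. The sum of $\Omega(a,b)$ over all $b$ with $\mathrm{dist}(a,b)\ge L/4$ is therefore at most $C_2/L$, for an absolute constant $C_2$.

Now fix $L$ so large that $C_0A_1^2C_2/L\le1/4$. The Gram matrix of the nonzero functions $u_B$, normalized to unit length, then has absolute off-diagonal row sums at most $1/2$. By Plancherel's identity,
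$$\tfrac12\sum_B\|u_B\|_{L^2}^2\le\|W\hat f\|_{L^2}^2\le2\pi e^{R^2}\|f\|_{L^2}^2 .$$

It remains to check that $D_B\le C\|u_B\|_{L^2}$, where $C$ may now depend on $\kappa$ and $\Delta$. For single points and coinciding pairs, this follows from (3). For the other pairs, we have $k\le R$, $|a-b|\le C|z|\le C$, $|e^{-Q(k)}|\ge1/C$ and $|e^{-Q(k)}-1|\le k|z|$. Hence $|c_b||z|\le C|p_1|$ and $|c_a+c_b|\le|p_0|+C|p_1|$. It follows that $D_B\le C(|p_0|+|p_1|)$, and (5) applies. This proves the first inequality in (2).

**Step 5: localization.** Fix a block $B_0$ and a number $0<\alpha\le1/4$. Put $\rho(y)=e^{-\alpha|y-\mu_{B_0}|}$ and $\rho_B=\rho(\mu_B)$. The mean value theorem gives $|f_B(y)|\le CD_Be^{-|y-\mu_B|}$. Therefore
$$\Big|\rho(y)f(y)-\sum_B\rho_Bf_B(y)\Big|\le C\alpha\sum_B\rho_BD_Be^{-|y-\mu_B|/2}.$$
A unit interval contains at most $C$ of the $\mu_B$. By the Cauchy–Schwarz inequality, the squared $L^2$ norm of the right side is at most $C\alpha^2\sum_B\rho_B^2D_B^2$. Now apply the first inequality in (2) to $\sum_B\rho_Bf_B$. We obtain
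$$\sum_B\rho_B^2D_B^2\le C\|\rho f\|_{L^2}^2+C\alpha^2\sum_B\rho_B^2D_B^2 .$$
For a small constant $\alpha$, the last term can be absorbed. Hence $D_{B_0}^2\le C\alpha^{-1}\|f\|_\infty^2$. ∎

## Appendix B. Technical Lemmas

In Appendices B and C, the constants $c$ and $C$ may change from line to line. They depend only on the quantities listed in Theorem 1. We write $\mu_m=\mu_m(x)$ and $F_\theta=F(\cdot;\theta)$. A subscript $m$ on a vector denotes its $m$th block, and $\partial_l$ denotes differentiation with respect to the $l$th block. By (C2) and (C3), a unit interval contains at most $C$ of the $\mu_m$.

Let $\Theta$ be the convex set of all $\vartheta$ with $w_m',\sigma_m'\in[1/(2\kappa),2\kappa]$ and $|\mu_m'-\mu_m|\le d\kappa$. It contains every $\theta(u)$. Let $F_m$ be the $m$th summand of $F(y;\vartheta)$. On $\Theta$, the function $F_m$ and its derivatives up to order three are bounded by $Ce^{-c_0(y-\mu_m)^2}$, for some $c_0>0$. For a large constant $A\ge1$, define
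$$r(y)=1+\min_m|y-\mu_m|,\qquad H_m(y)=\exp\big[-\{|y-\mu_m|-Ar(y)\}_+\big],$$
$$G(y)=\sum_me^{-c_0(y-\mu_m)^2},\qquad \Gamma_{ml}=e^{-|\mu_m-\mu_l|/2}.$$

Counting the means gives $\sum_mH_m\le Cr$, $\sum_l\Gamma_{ml}\le C$, $G\le Ce^{-cr^2}$ and $\int G\le CM$. Since $H_m\le e^{Ar-|y-\mu_m|}$, we also have
$$\int r^qH_mH_lG\,dy\le C_q\Gamma_{ml},\qquad \int r^{2p}H_mG\,dy\le C^pp!\qquad(p=1,2,\dots). \tag{6}$$

**Lemma 1.** *For $\vartheta\in\Theta$,*
$$\|s_m\|\le Cr^2H_m,\qquad \|\partial_ys_m\|\le Cr^4H_m,$$
$$\|\partial_ls_m\|+\|\partial_y\partial_ls_m\|\le Cr^6H_mH_l,\qquad \|\partial_j\partial_ls_m\|\le Cr^6H_mH_lH_j .$$

*Proof.* We first show that
$$(F_m/F)(1+|y-\mu_m|)^k\le Cr^kH_m^3\qquad(k\le6).$$
If $|y-\mu_m|\le Ar$, this follows from $F_m\le F$. Otherwise, use the nearest component to get $F\ge ce^{-Cr^2}$. For large $A$, this gives $F_m/F\le Ce^{-c_0(y-\mu_m)^2/2}$, and the claim follows again.

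A derivative of $F_m$ of order $i$ in $\vartheta_m$ and order $j$ in $y$ is bounded by $CF_m(1+|y-\mu_m|)^{2i+j}$. In particular, $|\partial_yF|/F\le Cr\sum_mH_m\le Cr^2$. Derivatives of $F$ that involve two different blocks vanish. The bounds now follow by differentiating $s_m=\partial_mF_m/F$. ∎

**Lemma 2.** *The eigenvalues of $J$ lie in $[c,C]$. There is a constant $\alpha\in(0,1/4]$ such that, for every $j$ and with $\rho_m=e^{-\alpha|\mu_m-\mu_j|}$,*
$$\sum_m\rho_m^2\,v_m^\top(Jv)_m\ge c\sum_m\rho_m^2\|v_m\|^2\quad\text{for all }v,\qquad \|(J^{-1})_{jm}\|\le C\rho_m . \tag{7}$$
*Hence the absolute row and column sums of $J^{-1}$ are at most $C$.*

*Proof.* Lemma 1 and (6) give $\|J_{ml}\|\le C\Gamma_{ml}$, which bounds the eigenvalues from above. For the lower bound, apply Theorem 2, with constants $2\kappa$ and $\Delta/2$, to $F(\cdot;\theta+\lambda v)-F_\theta$. For small $\lambda$, corresponding components are paired. Divide the first inequality in (2) by $\lambda^2$ and let $\lambda\to0$. This gives $\|v\|^2\le C\int(v^\top\partial F/\partial\theta)^2dy$. Since $F_\theta\le C$, the right side is at most $Cv^\top Jv$.

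For (7), we use the conjugation argument of Combes and Thomas (1973). Let $\Lambda$ multiply the $m$th block by $\rho_m$. The blocks of $\Lambda J\Lambda^{-1}-J$ are bounded by
$$C\Gamma_{ml}\big(e^{\alpha|\mu_m-\mu_l|}-1\big)\le C\alpha e^{-|\mu_m-\mu_l|/8}.$$
By Schur's test, this matrix has operator norm at most $C\alpha$. For small $\alpha$, we thus have $z^\top\Lambda J\Lambda^{-1}z\ge c\|z\|^2$ for all $z$. Taking $z=\Lambda v$ gives the first claim. It also follows that $\|\Lambda J^{-1}\Lambda^{-1}\|\le C$, which gives the second. ∎

For a function $\varphi$, define
$$\xi(\varphi)=n^{-1}\sum_i\big[K_i\varphi(Y_i)-E\{K_i\varphi(Y_i)\}\big].$$
Let $V_m^+$ be the supremum of $|\xi(\varphi)|$ over locally Lipschitz $\varphi$ with $|\varphi|\le r^7H_m$ and $|\varphi'|\le r^7H_m$. Let $V_m\le V_m^+$ be the supremum under the additional restriction $|\varphi|\le r^2H_m$. Both suprema can be taken over countable subclasses.

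**Lemma 3.** *(a) $E(V_m^+)^2\le C/n$.*

*(b) $P(V_m>C\sqrt{t/n})\le e^{-t}$ for $1\le t\le n$.*

*(c) With probability at least $1-1/N$, we have $V_m^+\le C(\ln N)^{5/2}V_m+C/N$ for all $m$.*

*Proof.* (a) Write $\xi=\sum_l\xi_l$, where the centered signed measure $\xi_l$ is formed with the weights $K_i1(Z_i=l)$. Let $I_{l,y}$ be the half-line that starts at $y$ and points away from $\mu_l$. Integration by parts gives
$$|\xi_l(\varphi)|\le|\varphi(\mu_l)|\,|\xi_l(\mathbb R)|+\int|\varphi'(y)|\,|\xi_l(I_{l,y})|\,dy .$$
Since $\pi_l\le\kappa/M$, we have $E\xi_l(\mathbb R)^2\le C/n$ and $E\xi_l(I_{l,y})^2\le Cn^{-1}e^{-2c(y-\mu_l)^2}$. By Minkowski's inequality and the argument for (6),
$$\{E(V_m^+)^2\}^{1/2}\le\frac{C}{\sqrt n}\Big\{\sum_lH_m(\mu_l)+\int r^7H_m\sum_le^{-c(y-\mu_l)^2}dy\Big\}\le\frac{C}{\sqrt n}.$$

(b) We use the martingale method of Yurinskii (1974). Put $\eta_i=n^{-1}K_ir^2(Y_i)H_m(Y_i)$. The conditional density of $Y_i$ is at most $CG/M$, so (6) gives $\sum_iE\eta_i^p\le C^pp!\,n^{1-p}$.

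Write $V_m-EV_m$ as a sum of martingale differences by revealing the observations in order. The $i$th difference is at most $\eta_i+E\eta_i$ in absolute value. Expanding the exponential therefore gives
$$E\exp\{\lambda(V_m-EV_m)\}\le\exp(C\lambda^2/n)\qquad(0\le\lambda\le cn).$$
Take $\lambda=c\sqrt{tn}$, apply Markov's inequality, and bound $EV_m$ by part (a).

(c) The variable $r(Y_i)\le1+|Y_i-\mu_{Z_i}|$ has uniformly Gaussian tails. So, with probability at least $1-1/N$, all $r(Y_i)$ are at most $T=C\sqrt{\ln N}$. Put $\chi_T=\min\{1,(T+1-r)_+\}$. For $\varphi$ in the class that defines $V_m^+$, we have $|\xi(\varphi\chi_T)|\le CT^5V_m$. On the above event, only the expectation contributes to $\xi\{\varphi(1-\chi_T)\}$. It is at most $C\int_{r>T}r^7H_mG\le C/N$. ∎

## Appendix C. Proof of Theorem 1

Define the normalized score and its mean by
$$U(\vartheta)=n^{-1}\sum_iK_i\{s(Y_i;\vartheta)-\mathbf e/M\},\qquad \bar U(\vartheta)=EU(\vartheta)=\int\{s(y;\vartheta)-\mathbf e/M\}\bar F(y)\,dy,$$
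where
$$\bar F(y)=\int_{\mathbb D}h^{-d}K\{(u-x)/h\}F\{y;\theta(u)\}\,du .$$
When $\hat M=M$, the gradient of $\ell/n$ is $U$.

**Step 1: the bias.** Let $\bar k=\int_{\mathbb D}h^{-d}K\{(u-x)/h\}du$. The first two derivatives of $u\mapsto F\{y;\theta(u)\}$ are bounded by $CG(y)$. Taylor's theorem, the symmetry of $K$ and $\nu_2<\infty$ give
$$|1-\bar k|\le Ch^2,\qquad |\bar F-F_\theta|\le Ch^2G . \tag{8}$$
Since $\int\bar F=\bar kM$ and $\int s(y;\theta)F_\theta=\mathbf e$, we have
$$\bar U(\theta)=\int s(y;\theta)(\bar F-\bar kF_\theta)\,dy .$$
Hence $\|\bar U(\theta)\|_\infty\le Ch^2$. Under (C4), a second-order expansion and dominated convergence give $\|\bar U(\theta)-\nu_2h^2g/2\|_\infty=o(h^2)$.

The integral $\int F(y;\vartheta)dy$ is linear in $\vartheta$, so $\int\partial_ls_m(y;\theta)F_\theta\,dy=-J_{ml}$. By Lemma 1, (6) and (8), every $\vartheta\in\Theta$ satisfies
$$\|\partial_l\bar U_m(\vartheta)+J_{ml}\|\le C(\|\vartheta-\theta\|_\infty+h^2)\,\Gamma_{ml}. \tag{9}$$

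Consider the map $\vartheta\mapsto\vartheta+J^{-1}\bar U(\vartheta)$ on the cube with center $\theta$ and radius $2\|J^{-1}\bar U(\theta)\|_\infty\le Ch^2$. By Lemma 2 and (9), its Lipschitz constant in the maximum norm is at most $Ch^2$. For small $h$, it is therefore a contraction of this cube into itself. Its fixed point $\theta_h$ satisfies
$$\bar U(\theta_h)=0,\qquad \|\theta_h-\theta-J^{-1}\bar U(\theta)\|_\infty\le Ch^4 .$$
This proves both statements about $\theta_h-\theta$.

**Step 2: the pilot.** Write $\epsilon=\epsilon_t$, and let
$$\mathcal E=\big[\max_mV_m\le C\{(t+\ln M)/n\}^{1/2}\big].$$
By Lemma 3(b) and a union bound, $P(\mathcal E)\ge1-e^{-t}$. We work on $\mathcal E$ in Steps 2–4.

Fix $y_0$, and let $\mu_m$ be the mean closest to it. Then $|y-\mu_m|\le2|y-y_0|+r(y)$, so $H_m(y)\ge e^{-2|y-y_0|}$. A constant multiple of $\phi(y_0-\cdot)$ thus belongs to the class that defines $V_m$. Together with (8), this gives $\|M\hat q-F_\theta*\phi\|_\infty\le C\epsilon$.

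The true density $F_\theta/M$ is a candidate in the pilot step. Also $M/N^2\le1/n\le\epsilon$, because $n\ge1$ and $h\le1$. Hence
$$\|M\tilde f*\phi-F_\theta*\phi\|_\infty\le C\epsilon .$$

Convolution with $\phi$ replaces each $\sigma$ by $(1+\sigma^2)^{1/2}$, and this map is bi-Lipschitz on $[1/\kappa,\kappa]$. Theorem 2 therefore applies and gives $\max_BD_B\le C\epsilon$. For small $\epsilon$, every true component is paired, since $w_m\ge1/\kappa$. Its partner has $M\tilde\pi_l\ge1/(2\kappa)$.

The pilot weights differ from one another by a factor of at most $\kappa^2$. So every pilot component has $M\tilde\pi_l\ge1/(2\kappa^3)$, and it is paired as well. We conclude that $\hat M=M$ and $\|\tilde\theta-\theta\|_\infty\le C\epsilon$.

**Step 3: the rate.** Because $\epsilon\le c\delta$, we have $\|\tilde\theta-\theta_h\|_\infty\le\delta/2$. The cube in the likelihood step lies within distance $2\delta$ of $\theta$, and hence in $\Theta$. Put $v=\hat\theta-\theta_h$. Moving the $m$th block of $\hat\theta$ toward that of $\theta_h$ keeps us in the cube and cannot increase $\ell$. Therefore
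$$v_m^\top U_m(\hat\theta)\ge0\qquad\text{for every }m . \tag{10}$$

We decompose the score as
$$U(\hat\theta)=\bar U(\hat\theta)-\bar U(\theta_h)+\xi\{s(\cdot;\hat\theta)\}-\mathbf e\,\xi(1)/M .$$
Lemma 1 gives $\|\xi\{s_m(\cdot;\vartheta)\}\|\le CV_m$, uniformly over $\Theta$. Since $1=\mathbf w^\top s(\cdot;\theta)$, it also gives $|\xi(1)|/M\le C\bar V$, where $\bar V=M^{-1}\sum_mV_m$. By (9),
$$\|U_m(\hat\theta)+(Jv)_m\|\le C\delta\sum_l\Gamma_{ml}\|v_l\|+C(V_m+\bar V).$$

Fix $j$, and let $\rho_m$ be as in Lemma 2. Put $S^2=\sum_m\rho_m^2\|v_m\|^2$. Multiply (10) by $\rho_m^2$ and sum over $m$. We use (7), the last display, and Schur's test with $\rho_m\Gamma_{ml}/\rho_l\le e^{-|\mu_m-\mu_l|/4}$. This gives
$$cS^2\le C\delta S^2+CS\Big\{\sum_m\rho_m^2(V_m+\bar V)^2\Big\}^{1/2}.$$
For small $\delta$, it follows that
$$\|v_j\|^2\le C\sum_me^{-2\alpha|\mu_m-\mu_j|}(V_m+\bar V)^2 . \tag{11}$$
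Thus $\|v\|_\infty\le C\max_mV_m\le C\epsilon$. By Lemma 3(a), we also have $E(\|v_j\|^21_{\mathcal E})\le C/n$.

Since $C\epsilon<\delta/2$, the point $\hat\theta$ is interior to the cube, and $U(\hat\theta)=0$. Take the inner product of this equation with the vector of blocks $(\hat w_m,0,0)^\top$. We get $(1-\mathbf e^\top\hat\theta/M)\sum_iK_i=0$. Moreover, $\sum_iK_i/(nM)=\bar k+\xi(1)/M>0$. Hence $\mathbf e^\top\hat\theta=M$. On this hyperplane, $\ell$ and $\mathcal L_x$ differ by a constant. So $\hat\theta$ is a local maximizer of $\mathcal L_x$, and part (i) is proved.

**Step 4: a linear expansion.** The equation $U(\hat\theta)=0$ can be written as
$$v=J^{-1}\{U(\theta)-\bar U(\theta)\}+J^{-1}R, \tag{12}$$
where
$$R=\{\bar U(\hat\theta)-\bar U(\theta_h)+Jv\}+\xi\{s(\cdot;\hat\theta)-s(\cdot;\theta)\}.$$
By Lemma 1, the function $s_m(\cdot;\hat\theta)-s_m(\cdot;\theta)$ and its derivative in $y$ are bounded by $C\epsilon r^7H_m$. Together with (9), this gives
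$$\|R_m\|\le C\epsilon\Big(\sum_l\Gamma_{ml}\|v_l\|+V_m^+\Big). \tag{13}$$
By (11) and Lemmas 2 and 3(a), it follows that $E(\sqrt n\,|a^\top J^{-1}R|1_{\mathcal E})\le C\epsilon\|a\|_1$.

**Step 5: normality of a contrast.** For a unit vector $a$, put
$$z=J^{-1}a,\qquad \psi(y)=z^\top\{s(y;\theta)-\mathbf e/M\},\qquad \zeta_i=n^{-1/2}K_i\psi(Y_i).$$
After multiplication by $\sqrt n\,a^\top$, the leading term of (12) becomes $\sum_i(\zeta_i-E\zeta_i)$.

We have $\|z\|\le C$. For $p=2,3,4$, Lemma 1 and Hölder's inequality give
$$|z^\top s|^p\le Cr^{3p}\sum_mH_m\|z_m\|^p .$$
Also $|z^\top\mathbf e|/M\le CM^{-1/2}$. By (6) and $\int G\le CM$, we obtain $\int|\psi|^pG\le C$. Consequently,
$$\sum_iE|\zeta_i|^p\le Cn^{1-p/2}\qquad(p=2,3,4). \tag{14}$$

The bound (8) also holds for the kernel $K^2/\nu_0$. Hence
$$\sum_iE\zeta_i^2=\nu_0\int\psi^2F_\theta\,dy+O(h^2)=\nu_0z^\top(J-\mathbf e\mathbf e^\top/M)z+O(h^2).$$
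Moreover, $\sum_i(E\zeta_i)^2=(n/N)\{z^\top\bar U(\theta)\}^2\le CnMh^4/N\le Ch^4$. Uniformly in $a$, we thus have
$$\mathrm{var}\Big(\sum_i\zeta_i\Big)=\nu_0a^\top\Sigma a+O(h^2). \tag{15}$$

Under the assumptions of part (ii), $n\to\infty$. Lyapunov's theorem therefore applies, by (14) and (15). Let $t\to\infty$ so slowly that $\epsilon_t\|a\|_1\le\sqrt t\,\epsilon_1\|a\|_1\to0$. Then $P(\mathcal E)\to1$, and the remainder is negligible by Step 4. This proves part (ii).

**Step 6: joint normality.** We use Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017), in the following form. Let $\Xi_1,\dots,\Xi_N$ be independent and identically distributed centered vectors in $\mathbb R^p$, with $p\ge3$. Suppose that, for some $b>0$, $B\ge1$ and all $j$,
$$E\Xi_{1j}^2\ge b,\qquad E|\Xi_{1j}|^{2+k}\le B^k\ \ (k=1,2),\qquad E\exp(|\Xi_{1j}|/B)\le2 .$$
Then the law of $N^{-1/2}\sum_i\Xi_i$ and the centered normal law with the same covariance differ on rectangles by at most $C_b\{B^2\ln^7(pN)/N\}^{1/6}$. In addition, take any centered normal law with all variances at least $b$. Moving each face of a rectangle by at most $\lambda$ changes its probability by at most $C_b\lambda\sqrt{\ln p}$. The latter fact is Nazarov's inequality.

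Let $\Xi_{ij}=\sqrt N(\zeta_i-E\zeta_i)$, with $a$ equal to the $j$th coordinate vector. The variances are bounded below by (1) and (15). By Lemma 2, $\|z\|_1\le C$, so $|\psi|\le Cr^2$. The Gaussian tails of $r(Y_i)$ and (14) now verify the other two conditions, with $B=C\sqrt{N/n}$. Since $p=3M\le3N$, the approximation error is at most $C(\ln^7N/n)^{1/6}\to0$.

Let $\Sigma_N$ be the covariance of $\Xi_1$. By (15), $\|\Sigma_N-\nu_0\Sigma\|\le Ch^2$ in operator norm. Thus $\mathcal N(0,\Sigma_N+Ch^2I)$ can be obtained from either $\mathcal N(0,\Sigma_N)$ or $\mathcal N(0,\nu_0\Sigma)$ by adding an independent normal vector with covariance at most $2Ch^2I$. Such a vector has maximum norm $O_p(h\sqrt{\ln N})$.

Finally, take $t=\ln N$. By (11), (13) and Lemma 3(c), with probability at least $1-2/N$,
$$\sqrt n\,\|J^{-1}R\|_\infty\le C\epsilon_t\ln^3N .$$
Under the assumption of part (iii), both this bound and $h\sqrt{\ln N}$ are $o\{(\ln N)^{-1/2}\}$. Nazarov's inequality completes the proof. ∎

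## Appendix D. Proof of Theorem 3

Let $P_0$ be the model with constant parameters $w_m=\sigma_m=1$ and $\mu_m=m(\Delta+1)$. Fix a smooth function $\psi_0$ with values in $[0,1]$, supported in the unit ball, with $\psi_0(0)=1$. For $0<b\le1$ and a small constant $\gamma\in(0,1/4]$, let $P_j$ be obtained from $P_0$ by adding $\gamma b^2\psi_0\{(u-x)/b\}$ to $\mu_j(u)$.

The models $P_0,\dots,P_M$ belong to $\mathcal P$. Their parameters at $x$ are at mutual distance at least $\gamma b^2$ in the maximum norm, even after relabeling. For the complete data, including the labels, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_j^N,P_0^N)=\frac{N}{2M}\int_{\mathbb D}\gamma^2b^4\psi_0^2\{(u-x)/b\}\,du\le C\gamma^2Nb^{d+4}/M .$$

First take $b=\min\{1,(M\ln M/N)^{1/(d+4)}\}$. The divergences are then at most $\lambda\ln M$, where $\lambda=C\gamma^2$. For $\lambda<1/8$, Theorem 2.5 of Tsybakov (2009) shows that, under one of these models, the estimator errs by at least $\gamma b^2/2$ with probability at least
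$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2\lambda-\sqrt{2\lambda/\ln M}\Big).$$
For small $\gamma$, this exceeds $1/2$ for every $M\ge2$.

Next take $b=\min\{1,(M/N)^{1/(d+4)}\}$, and compare $P_0$ with $P_m$. By Pinsker's inequality, the total variation distance between $P_0^N$ and $P_m^N$ is at most $1/2$ when $\gamma$ is small. Under one of the two models, the estimator of $\mu_m(x)$ therefore errs by at least $\gamma b^2/2$ with probability at least $1/4$. ∎
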